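# Kernel functions with an interior pole for $P_*(\kappa)$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Tao, El Ghami, Cai and Wang obtained the large-update bound $O((1+2\kappa)n^{2/3}\log\frac n\varepsilon)$ from a trigonometric kernel function with a parameter $u>0$. We ask what happens when $-\frac12<u<0$. The pole of the kernel function then moves from zero into $(0,1)$, and we show that this lowers the exponent. We use a new default step size, a central starting point, a constant update parameter and a threshold proportional to $n$. The bound becomes $O\big((\kappa\sqrt n+((1+2\kappa)n)^{4/7})\log\frac n\varepsilon\big)$. More generally, when the derivative of the kernel function has an interior pole of order $p$, the usual exponent $\frac{p+1}{2p}$ is replaced by $\frac{p+1}{2p+1}$. If $1+2\kappa\le n^{1/(2p)}$ and the first update already exceeds the threshold, neither retuning our step size nor using a constant one improves this exponent. Finally, for every function $\omega\ge1$ tending to infinity, however slowly, we construct one kernel function, independent of $n$ and $\kappa$, with the bound $O\big((\kappa+\sqrt{(1+2\kappa)\omega(n)})\sqrt n\log\frac n\varepsilon\big)$.

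**Key words:** *interior-point methods, $P_*(\kappa)$-linear complementarity problems, kernel function, large-update methods, polynomial complexity*

**Mathematics Subject Classification:** *90C33, 90C51*

## 1 Introduction

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s\ge0$ with $s=Mx+q$ and $xs=0$. We study $P_*(\kappa)$-LCPs [10], in which

$$x^TMx\ge-4\kappa\sum_{i:\,x_i(Mx)_i>0}x_i(Mx)_i,\qquad\forall x\in\mathbf R^n,\tag{1.1}$$

for a known $\kappa\ge0$. The case $\kappa=0$ is the monotone LCP. Throughout, $K:=1+2\kappa$.

Large-update interior-point methods (IPMs) based on kernel functions were developed by Peng et al. [14] and Bai et al. [2]. Lesaja and Roos [11] gave a unified treatment for $P_*(\kappa)$-LCPs. In this theory, a kernel function whose derivative behaves like $-t^{-p}$ near zero leads to the power $n^{(p+1)/(2p)}$. To our knowledge, the best published large-update bound is $O(K\sqrt n\log n\log\frac n\varepsilon)$. It is reached by letting a parameter of the kernel function grow with $n$ [3, 4, 11, 14].

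Following the trigonometric kernel functions of [8, 15], Li et al. [12] introduced

$$\psi(t)=\frac{t^2-1}2-\log t+\lambda\tan^2(h(t)),\qquad h(t)=\frac{\pi u(1-t)}{t+2u}.\tag{1.2}$$

For $0<u\le\frac13$ and $\lambda$ in a range $(0,\lambda(u)]$ they proved the bound $O(Kn^{2/3}\log\frac n\varepsilon)$. They noted that $u=0$ gives the logarithmic kernel function, and that within their range the parameters do not affect the order of the bound.

The purpose of this paper is to continue (1.2) to negative $u$. For $-\frac12<u<0$ the minimizer is still $t=1$ and the pole has the same order, but it now lies at a point $a\in(0,1)$. The standard default step size cannot detect this change, because $\psi''$ is of order $|\psi'|^{4/3}$ near the pole in both cases. We show that the position of the pole nevertheless matters. Table 1 summarizes our results, which assume a central starting point, a constant update parameter and a threshold proportional to $n$.

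| Kernel function | Large-update bound divided by $\log\frac n\varepsilon$ | Ref. |
|---|---|---|
| (1.2) with $u=0$ | $O(Kn)$ | [11] |
| (1.2) with $0<u\le\frac13$, $0<\lambda\le\lambda(u)$ | $O(Kn^{2/3})$ | [12] |
| best known, with a parameter depending on $n$ | $O(K\sqrt n\log n)$ | [4, 11] |
| (1.2) with $-\frac12<u<0$, $\lambda>0$ | $O(K\sqrt n+(Kn)^{4/7})$ | Theorem 4.5 |
| interior pole of order $p\ge1$ | $O(K\sqrt n+(Kn)^{\frac{p+1}{2p+1}})$ | Theorem 4.5 |
| a fixed kernel function, for any given $\omega\to\infty$ | $O(K\sqrt n+\sqrt{Kn\,\omega(n)})$ | Theorem 4.6 |

Table 1. Iteration bounds for large-update methods

The last row improves the third for every $\kappa$ when $\omega(n)=o(\log^2n)$, and the kernel function no longer depends on $n$. For $K\ge n^{1/6}$, the trigonometric kernel function with $u<0$ already attains the small-update bound $O(K\sqrt n\log\frac n\varepsilon)$. For $K\le n^{1/6}$ we show that the exponent $\frac47$ is exact for our family of step sizes, provided that the first update exceeds the threshold.

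Interior poles have appeared before. The search direction of Darvay et al. [5] has one, and Darvay and Rigó [6] call the associated functions positive-asymptotic. We know of no earlier result in which the position of the pole improves the large-update exponent.

Our comparisons concern the generic kernel-based scheme, which takes one step along one direction. Methods of Ai–Zhang type split the direction and use two step sizes, and they achieve $O(K\sqrt n\log\frac n\varepsilon)$ in wide neighborhoods [1, 16]. See [9] for such a method with the direction of [5]. Ma et al. [13] recently obtained the factor $\min\{K\sqrt n,\,n^{9/8}\sqrt K\}$ for a different IPM. We do not improve those results. We borrow from [1] the idea of measuring the small products $x_is_i$ in the 1-norm. Lower bounds obtained by bending the central path go back to [7, 17].

The paper is organized as follows. Section 2 introduces the kernel functions and Section 3 describes the algorithm. The iteration bounds and their sharpness are treated in Section 4, with one proof deferred to Appendix A. Section 5 contains concluding remarks.

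Products and scalar functions of vectors are taken coordinatewise, $e$ is the all-one vector, and $z_+=\max\{z,0\}$. We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_1$ for the 1-norm.

## 2 Kernel functions with an interior pole

Let $0<a<1$ and $y:=\frac12(1+a^2)$. For a continuously differentiable $\psi$ on $(a,\infty)$ with $\psi(1)=0$, put

$$F(w):=-\sqrt w\,\psi'(\sqrt w),\quad w>a^2,\qquad\text{so that}\qquad\psi(\sqrt w)=\int_w^1\frac{F(r)}{2r}\,dr.\tag{2.1}$$

The logarithmic kernel function has $F(w)=1-w$.

**Definition 2.1.** We call $\psi$ a *kernel function with an interior pole* at $a$ if there are constants $0<c_1\le1\le c_2$ such that

$$F\text{ is nonincreasing on }(a^2,1]\text{ and }F(w)\to\infty\text{ as }w\downarrow a^2,\tag{2.2}$$

$$(1-w)F(w)\ge c_1(1-w)^2,\qquad w>a^2,\tag{2.3}$$

$$|F(w)|\le c_2w,\qquad w\ge y.\tag{2.4}$$

The pole has *order* $p\ge1$ if $(w-a^2)^pF(w)$ has a finite positive limit as $w\downarrow a^2$.

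The order thus refers to $\psi'$. We do not require $\psi$ to be convex.

**Lemma 2.2.** *Let $-\frac12<u<0$ and $\lambda>0$. Then (1.2) is a kernel function with an interior pole of order 3 at $a=\frac{4|u|}{1+2|u|}$.*

*Proof.* With $r=|u|$ we have $2r<a<1$ and

$$h(t)=\frac{\pi r(t-1)}{t-2r},\qquad h'(t)=\frac{\pi r(1-2r)}{(t-2r)^2}>0.$$

So $h$ increases on $(a,\infty)$ from $h(a)=-\frac\pi2$, through $h(1)=0$, to the limit $\pi r<\frac\pi2$. Moreover,

$$F(t^2)=1-t^2-2\lambda\,th'(t)\tan(h(t))\sec^2(h(t)).$$

The trigonometric summand has the sign of $1-t$, which gives (2.3) with $c_1=1$. It is bounded for $t^2\ge y$, which gives (2.4). On $(a,1]$, both $th'(t)$ and $-\tan(h(t))\sec^2(h(t))$ are nonnegative and decreasing. Since $h'(a)>0$, the latter has a pole of order 3 at $a$. This gives (2.2) and the order. □

**Example 2.3.** The direction of [5] corresponds to $\psi'(t)=\frac{2t(t-1)}{2t-1}$ for $t>\frac12$. Here $F(t^2)=\frac{2t^2(1-t)}{2t-1}$ decreases on $(\frac12,1]$. Also $F(t^2)/(1-t^2)\ge\frac89$ for $t\ne1$, and $|F(t^2)|\le t^2$ for $t\ge1$. This is therefore a kernel function with an interior pole of order 1.

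The complexity will be governed by intervals on which $F$ is large but varies little.

**Definition 2.4.** An interval $[z-\ell,z]\subset(a^2,y]$ is a *shelf of height $R$ and width $\ell$* if $F(z)\ge R$ and $F(z-\ell)\le2F(z)$.

**Lemma 2.5.** *Suppose that the pole has order $p$. Then there is $c>0$ such that, for every $R>0$, there is a shelf of height $R$ and width at least $c\min\{1,R^{-1/p}\}$.*

*Proof.* Let $\vartheta=(2/3)^{1/p}$. Then $F(a^2+\vartheta g)/F(a^2+g)\to\frac32$ as $g\downarrow0$. Hence there are $c'>0$ and $g_1\in(0,y-a^2]$ such that, for $0<g\le g_1$, this ratio is at most 2 and $F(a^2+g)\ge c'g^{-p}$. Take the interval $[a^2+\vartheta g,a^2+g]$ with $g=\min\{g_1,(c'/R)^{1/p}\}$. □

**Lemma 2.6.** *Let $\omega(n)\ge1$ tend to infinity. There is a smooth, strictly convex kernel function with an interior pole that has, for every $n\ge1$, a shelf of height $n$ and width at least $1/(16\,\omega(n))$.*

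*Proof.* Let $a=\frac12$, so that $y=\frac58$. For $j\ge0$ consider the disjoint intervals

$$I_j=\left[\tfrac14+3\cdot2^{-j-4},\ \tfrac14+2^{-j-2}\right],$$

where $I_j$ has width $2^{-j-4}$. Choose increasing integers $n_j\ge2^j$ such that $\omega(n)\ge2^{j+1}$ for all $n>n_j$. Let $G$ be a smooth nonincreasing function on $(\frac14,\infty)$ that equals $n_j$ on $I_j$ and vanishes on $[y,\infty)$. Define $\psi$ by (2.1) with

$$F(w)=1-w+G(w).$$

Conditions (2.2)–(2.4) hold, and $\psi'(t)=t-(1+G(t^2))/t$ is strictly increasing. Each $I_j$ is a shelf of height $n_j$. Given $n$, the least $j$ with $n_j\ge n$ satisfies $2^j\le\omega(n)$, so this $I_j$ has the required width. □

## 3 The kernel-based IPMs for $P_*(\kappa)$-LCPs

### 3.1 The central path

The $\mu$-center is the positive solution of $s=Mx+q$, $xs=\mu e$. It exists and is unique when the problem is strictly feasible [10]. We assume that the center $(x^0,s^0)$ for $\mu=1$ is given. The substitution $x\to x/x^0$, $s\to x^0s$ preserves (1.1) and all products $x_is_i$, so this is the same as the assumption $x^0=s^0=e$ in [12].

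For a strictly feasible pair $(x,s)$, let

$$w:=\frac{xs}\mu,\qquad v:=\sqrt w,\qquad\Psi(v):=\sum_{i=1}^n\psi(v_i).$$

The barrier function $\Psi$ is defined only when $v_{\min}>a$.

### 3.2 The search directions

The search direction is the usual one. It is the unique solution [10, Lemma 4.1] of

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu F(w).\tag{3.1}$$

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the second equation reads $d_x+d_s=-\nabla\Psi(v)$. A step of size $\alpha$ replaces $w$ by

$$w(\alpha)=w+\alpha F(w)+\alpha^2d_xd_s.\tag{3.2}$$

We need one standard estimate. Since $\Delta x\Delta s=\mu d_xd_s$ and $4d_xd_s\le(d_x+d_s)^2$, inequality (1.1) gives $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Therefore

$$\|d_xd_s\|_1\le\frac{\|d_x\|^2+\|d_s\|^2}2\le\frac K2\|d_x+d_s\|^2=\frac K2\sum_{i=1}^n\frac{F(w_i)^2}{w_i}.\tag{3.3}$$

### 3.3 The generic algorithm

Fix $\theta\in(0,1)$ and $\eta>0$, and let $\tau=\eta n$. The algorithm is shown in Figure 1. We say that it *breaks down* if a step leaves the positive orthant or produces $v_{\min}\le a$.

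> **Input:** an accuracy $0<\varepsilon\le\frac12$ and the parameters $\theta,\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,1)$.
>
> **While** $n\mu\ge\varepsilon$:
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi(v)>\tau$: solve (3.1), choose $\alpha$ by (4.1), and set $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

Figure 1: Algorithm

## 4 The analysis and the complexity of the algorithm

In this section $\psi$ is a kernel function with an interior pole. All constants depend only on $\psi$, $\theta$ and $\eta$.

### 4.1 The default step size

For a parameter $\sigma>0$ we use

$$\alpha:=\frac\sigma{\max\{\sqrt n,\Gamma\}},\qquad\Gamma:=\sum_{i:\,w_i<y}F(w_i).\tag{4.1}$$

An inner iteration is called *regular* if $\Gamma\le\sqrt n$, and *corrective* otherwise.

The reason for the improved exponent can be seen in (3.2). Only the second-order term moves a small coordinate toward the pole, and this term has to be compared with $v_i^2-a^2$. For $a=0$ that quantity is the square of the distance from $v_i$ to the pole. For $a>0$ it is proportional to the distance itself.

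We fix the constants

$$\beta:=\min\left\{\frac{1-y}2,\frac\eta{c_2}\right\},\qquad c_3:=\min\left\{1,\frac\eta{2c_2},\frac{\eta^2a^4}8\right\},\qquad W:=\frac{2+4\eta/c_1}{1-\theta},$$

$$B:=\frac{c_2^2(W+3)+a^{-2}}2,\qquad C:=\max\left\{\frac{c_2}\beta,\frac{2B}{c_1c_3}\right\}.$$

The parameter $\sigma$ is called *admissible* if

$$CK\sigma\le1\ \text{ and there is a shelf }[z-\ell,z]\text{ of height }CK\sigma\sqrt n\text{ with }\ell\ge CK\sigma^2.\tag{4.2}$$

In that case $\alpha\le\sigma$, $c_2\sigma\le\beta$ and $BK\sigma\le\frac12c_1c_3\le\frac12$.

### 4.2 The effect of an inner iteration

We do not estimate the decrease of $\Psi$. Instead we follow the two functions

$$U(w):=\sum_{i=1}^n\big(|w_i-1|-\beta\big)_+,\qquad V(w):=\sum_{i=1}^n(1-\beta-w_i)_+.$$

Both are 1-Lipschitz in the 1-norm.

**Lemma 4.1.** *(i) If $\Psi(v)\le\eta n$, then $e^Tw\le(2+4\eta/c_1)n$.*

*(ii) If $\Psi(v)>\eta n$ and $\Gamma\le\sqrt n$, then $U(w)>c_3n$.*

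*Proof.* By (2.1) and (2.3), $\psi\ge0$. For $w_i\ge1$ they also give

$$\psi(v_i)\ge\frac{c_1}2(w_i-1-\log w_i)\ge\frac{c_1}4(w_i-2).$$

Thus $w_i\le2+4\psi(v_i)/c_1$ for all $i$, which proves (i).

If $w_i\ge y$, then $\psi(v_i)\le\frac{c_2}2|w_i-1|$ by (2.4). If $w_i<y$, then $\psi(v_i)\le F(w_i)(1-w_i)/(2a^2)$ by (2.2). In the latter case $1-w_i\ge2\beta$, so $(1-w_i)^2\le2(1-\beta-w_i)$. The Cauchy–Schwarz inequality now yields

$$\Psi(v)\le\frac{c_2}2\big(U(w)+\beta n\big)+\frac{\Gamma\sqrt{2U(w)}}{2a^2}.$$

If $\Gamma\le\sqrt n$ and $U(w)\le c_3n$, the right-hand side is at most $(\frac14+\frac12+\frac14)\eta n$. This proves (ii). □

**Lemma 4.2.** *Let $\sigma$ be admissible, $0\le\alpha'\le\alpha$ and $\tilde w=w+\alpha'F(w)$. Then $\tilde w_i\ge\min\{w_i,1-\beta\}$ for all $i$, and*

$$U(\tilde w)\le(1-c_1\alpha')U(w),\qquad U(\tilde w)\le U(w)-\alpha'\Gamma,\qquad V(\tilde w)\le V(w)-\alpha'\Gamma.$$

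*Proof.* There are three cases.

- If $w_i<y$, then $0\le\alpha'F(w_i)\le\alpha\Gamma\le\sigma\le\beta$. Hence $w_i\le\tilde w_i\le1-\beta$.
- If $y\le w_i\le1$, then $0\le\alpha'F(w_i)\le c_2\sigma\le\beta$. Hence $w_i\le\tilde w_i\le1+\beta$.
- If $w_i>1$, then $w_i\ge\tilde w_i\ge(1-c_2\sigma)w_i\ge1-\beta$.

This proves the first assertion and shows that no term of $U$ or $V$ increases.

A coordinate that crosses 1 ends within $\beta$ of 1. Every other coordinate satisfies $|\tilde w_i-1|\le(1-c_1\alpha')|w_i-1|$ by (2.3). This gives the first inequality. When $w_i<y$, the $i$-th terms of $U$ and $V$ decrease by exactly $\alpha'F(w_i)$. This gives the other two. □

**Lemma 4.3.** *Let $\sigma$ be admissible. Suppose that $\Psi(v)>\eta n$ and*

$$w_{\min}\ge z-\ell,\qquad U(w)\le(W+1)n.\tag{4.3}$$

*Then the step (4.1) is strictly feasible, and $w^+:=w(\alpha)$ again satisfies (4.3). In a regular iteration,*

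$$U(w^+)\le U(w)-\tfrac12c_1c_3\sigma\sqrt n,\qquad V(w^+)\le V(w)+\tfrac12\sigma.$$

*In a corrective iteration,*

$$U(w^+)\le U(w)-\tfrac12\sigma,\qquad V(w^+)\le V(w)-\tfrac12\sigma.$$

*Proof.* Let $F_*$ be the largest $F(w_i)$ with $w_i<y$, and let $F_*=0$ if there is no such index. We have $e^Tw\le U(w)+2n\le(W+3)n$. By (3.3) and (2.4),

$$\|d_xd_s\|_1\le\frac K2\left(c_2^2(W+3)n+a^{-2}F_*\Gamma\right).$$

Since $\alpha\sqrt n\le\sigma$ and $\alpha F_*\le\alpha\Gamma\le\sigma$, it follows that

$$\alpha\|d_xd_s\|_1\le BK\sigma\max\{\sqrt n,F_*\},\qquad\alpha^2\|d_xd_s\|_1\le BK\sigma^2.\tag{4.4}$$

Let $0\le\alpha'\le\alpha$. First suppose that $w_i$ lies on the shelf. Then $F(w_i)\ge CK\sigma\sqrt n$ and

$$F(w_i)\ge F(z)\ge\tfrac12F(z-\ell)\ge\tfrac12F_*\ge BK\sigma F_*.$$

By (4.4), $F(w_i)\ge\alpha\|d_xd_s\|_1$, and (3.2) gives $w_i(\alpha')\ge w_i$. If instead $w_i>z$, then Lemma 4.2 and (4.4) give

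$$w_i(\alpha')\ge\min\{w_i,1-\beta\}-BK\sigma^2\ge z-\ell.$$

So $w(\alpha')\ge(z-\ell)e>a^2e$ along the whole step. In particular, no coordinate of $x$ or $s$ vanishes along it.

By (4.4), the values of $U$ and $V$ at $w^+$ exceed those at $w+\alpha F(w)$ by at most

$$BK\sigma^2\le\tfrac12c_1c_3\sigma\le\tfrac12\sigma.$$

In a regular iteration, $c_1\alpha U(w)\ge c_1c_3\sigma\sqrt n$ by Lemma 4.1(ii). In a corrective iteration, $\alpha\Gamma=\sigma$. The four inequalities now follow from Lemma 4.2. As $U$ decreases in both cases, (4.3) is preserved. □

### 4.3 The iteration bounds for large-update methods

**Theorem 4.4.** *If $\sigma$ is admissible, then the algorithm does not break down. It stops with $x^Ts\le(2+4\eta/c_1)\varepsilon$ after at most*

$$\frac{4(W+1)}{c_1c_3}\cdot\frac{\sqrt n}\sigma\left(1+\frac1\theta\log\frac n\varepsilon\right)$$

*inner iterations.*

*Proof.* Initially $w=e$. Before each update of $\mu$ we have $\Psi(v)\le\eta n$. After it, Lemma 4.1(i) gives $e^Tw\le Wn$, and hence $U(w)\le(W+1)n$. An update increases every $w_i$, so it preserves $w_{\min}\ge z-\ell$ and does not increase $V$. By Lemma 4.3, (4.3) therefore holds at every inner iteration.

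Within an inner loop $U$ decreases. Thus each loop contains at most $2(W+1)\sqrt n/(c_1c_3\sigma)$ regular iterations. There are at most $1+\frac1\theta\log\frac n\varepsilon$ loops.

The function $V$ starts at zero and is never negative. It grows by at most $\sigma/2$ in a regular iteration and falls by at least $\sigma/2$ in a corrective one. Hence, at any stage of the run, there have been no more corrective iterations than regular ones. This gives the iteration bound. The final estimate for $x^Ts$ follows from Lemma 4.1(i) and $n\mu<\varepsilon$. □

**Theorem 4.5.** *Suppose that the pole has order $p$, and put*

$$\mathcal N_p:=\max\left\{K\sqrt n,\ (Kn)^{\frac{p+1}{2p+1}}\right\}.$$

*There is a constant $c_0>0$ such that, with $\sigma=c_0\sqrt n/\mathcal N_p$, the algorithm needs $O(\mathcal N_p\log\frac n\varepsilon)$ iterations. In particular, for (1.2) with fixed $-\frac12<u<0$ and $\lambda>0$, the bound is*

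$$O\left(\left(\kappa\sqrt n+\big((1+2\kappa)n\big)^{4/7}\right)\log\frac n\varepsilon\right).$$

*Proof.* This choice of $\sigma$ gives

$$K\sigma\le c_0,\qquad K\sigma^2\le c_0^2,\qquad(K\sigma^2)^p\cdot K\sigma\sqrt n\le c_0^{2p+1}.$$

Let $c$ be the constant of Lemma 2.5. For small $c_0$ we obtain $CK\sigma\le1$ and

$$CK\sigma^2\le c\min\{1,(CK\sigma\sqrt n)^{-1/p}\}.$$

So $\sigma$ is admissible and Theorem 4.4 applies. The last statement follows from Lemma 2.2. □

For the direction of [5], Example 2.3 gives the large-update bound $O\big((K\sqrt n+(Kn)^{2/3})\log\frac n\varepsilon\big)$, although its barrier term is only logarithmic.

**Theorem 4.6.** *Let $\omega(n)\ge1$ tend to infinity, and let $\psi$ be the kernel function of Lemma 2.6. For all $n$ and $\kappa$, the algorithm with $\sigma=\min\{(CK)^{-1},(16CK\omega(n))^{-1/2}\}$ needs*

$$O\left(\left(\kappa+\sqrt{(1+2\kappa)\,\omega(n)}\right)\sqrt n\log\frac n\varepsilon\right)$$

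*iterations.*

*Proof.* We have $CK\sigma\le1$, $CK\sigma\sqrt n\le n$ and $CK\sigma^2\le1/(16\,\omega(n))$. By Lemma 2.6, $\sigma$ is admissible, and Theorem 4.4 applies. □

### 4.4 The sharpness of the exponent

The second term of $\mathcal N_p$ is the larger one exactly when $K\le n^{1/(2p)}$. In this range, the step size of Theorem 4.5 has the largest possible order.

**Theorem 4.7.** *Suppose that the pole has order $p\ge1$ and that $0<\eta<\psi(1/\sqrt{1-\theta})$. There are constants $C'$ and $n_0$ with the following property. Let*

$$n\ge n_0,\qquad K\le n^{1/(2p)},\qquad\bar\alpha\ge C'(Kn)^{-\frac{p+1}{2p+1}}.$$

*Then there is a $P_*(\kappa)$-LCP of size $n$, with a central starting point, on which the algorithm breaks down in its first inner loop under every step size rule that takes $\alpha=\bar\alpha$ whenever $\Gamma\le\sqrt n$.*

*Proof.* See Appendix A. □

**Corollary 4.8.** *Let $\psi,\eta,n,K$ be as in Theorem 4.7, with $n$ sufficiently large. Suppose that a constant step size, or the rule (4.1) with some $\sigma$, breaks down on no $P_*(\kappa)$-LCP of size $n$. Then in the worst case it needs $\Omega\big((Kn)^{\frac{p+1}{2p+1}}\log\frac n\varepsilon\big)$ iterations.*

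*Proof.* By Theorem 4.7, every step satisfies $\alpha\le C'(Kn)^{-\frac{p+1}{2p+1}}$. Take $M=I$ and $q=0$. Then $d_x=d_s$, so (3.2) gives $w(\alpha)\ge(1-c_2\alpha)w$. By Lemma 4.1(i), the algorithm must reduce $x^Ts$ from $n$ to $O(\varepsilon)$ before it stops. □

## 5 Conclusions and remarks

Changing the sign of $u$ in the kernel function of [12] moves its pole into $(0,1)$. With the step size (4.1), the large-update exponent then falls from $\frac23$ to $\frac47$. The same analysis gives fixed kernel functions whose large-update bound exceeds the small-update bound by an arbitrarily slowly growing factor.

Several questions remain. Firstly, Theorem 4.7 does not cover line searches, and we have not determined the exponent for them. Secondly, we do not know whether the term $K\sqrt n$ is needed when $K>n^{1/(2p)}$. Thirdly, our constants deteriorate as $u\uparrow0$, and we have made no numerical comparison between positive and negative $u$.

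## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005) 400–417.

[2] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004) 101–128.

[3] M. Bouafia, D. Benterki and A. Yassine, An efficient primal-dual interior-point method for linear programming problems based on a new kernel function with a trigonometric barrier term, *J. Optim. Theory Appl.* 170 (2016) 528–545.

[4] M. Bouafia and A. Yassine, An efficient multi parametric kernel function for large and small-update methods interior point algorithm for $P_*(\kappa)$-horizontal linear complementarity problem, *RAIRO Oper. Res.* 57 (2023) 1599–1616.

[5] Zs. Darvay, I.-M. Papp and P.-R. Takács, Complexity analysis of a full-Newton step interior-point method for linear optimization, *Period. Math. Hungar.* 73 (2016) 27–42.

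[6] Zs. Darvay and P.R. Rigó, New interior-point algorithm for symmetric optimization based on a positive-asymptotic barrier function, *Numer. Funct. Anal. Optim.* 39 (2018) 1705–1726.

[7] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008) 1–14.

[8] M. El Ghami, Z.A. Guennoun, S. Bouali and T. Steihaug, Interior-point methods for linear optimization based on a kernel function with a trigonometric barrier term, *J. Comput. Appl. Math.* 236 (2012) 3613–3623.

[9] M. E.-Nagy and A. Varga, A new Ai–Zhang type interior point algorithm for sufficient linear complementarity problems, *J. Optim. Theory Appl.* 202 (2024) 76–107.

[10] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

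[11] G. Lesaja and C. Roos, Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems, *SIAM J. Optim.* 20 (2010) 3014–3039.

[12] L. Li, J.Y. Tao, M. El Ghami, X.Z. Cai and G.Q. Wang, A new parametric kernel function with a trigonometric barrier term for $P_*(\kappa)$-linear complementarity problems, *Pac. J. Optim.* 13 (2017) 255–278.

[13] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[14] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[15] M.R. Peyghami, S.F. Hafshejani and L. Shirvani, Complexity of interior-point methods for linear optimization based on a new trigonometric kernel function, *J. Comput. Appl. Math.* 255 (2014) 74–85.

[16] F.A. Potra, Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity, *SIAM J. Optim.* 24 (2014) 1–28.

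[17] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996) 233–252.

## Appendix A. Proof of Theorem 4.7

Write $\alpha$ for $\bar\alpha$. In the first inner loop $\mu=1-\theta$, and the loop starts at $w=\bar we$ with $\bar w=1/\mu$. Put $\chi=-\frac12\mu F(\bar w)>0$. A small constant $\alpha_0$ is fixed below.

First let $\alpha>\alpha_0$. Consider the monotone LCP

$$s_i=x_i\quad(1\le i\le n-1),\qquad s_0=x_0+\frac1{\sqrt{n-1}}\sum_{i\ge1}(1-x_i).$$

At $x=s=e$, system (3.1) gives $\Delta x_0=-\chi-\frac12\chi\sqrt{n-1}$. So the first step is infeasible for large $n$.

From now on let $\alpha\le\alpha_0$. We construct a problem in which the difference $s_0-x_0$ oscillates rapidly. The second-order terms in (3.2) then drive $w_0$ to the pole.

**Step 1: The problem.** Constants $S\ge4$, $T\ge1$, $\gamma_0\in(0,\frac12]$, $D\ge1$, $C'\ge1$ and $\alpha_0$ will be chosen in this order. Put

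$$g_*=\alpha^{\frac1{p+1}},\quad\rho=D\sqrt{g_*},\quad N=2\left\lceil\frac T\rho\right\rceil+2,\quad m=n-4N-3,\quad A=\frac\rho{\chi\alpha\sqrt m}.$$

The symbol $o(\cdot)$ refers to $\alpha\to0$, uniformly in $n$, $\kappa$ and the parameter $\gamma$ introduced below. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $T,\gamma_0,D,C'$ once $\alpha_0$ is small enough.

The hypotheses give $1/\rho\le(Kn)^{1/(4p+2)}\le n^{1/4}$. Hence $n\to\infty$ as $\alpha\to0$, and $m=(1-o(1))n$. Also $A^2\le2D^2K/(\chi^2C')$, which is at most $K$ when $C'$ is large.

For $\gamma\in[\gamma_0,\frac12]$, the problem has three groups of complementary pairs. In each pair the second variable is an affine function of the first variables of all pairs:

$$\begin{aligned}
&(x_i,s_i),\ 1\le i\le m:&&s_i=x_i;\\
&(\xi_k,\zeta_k),\ (\zeta_k',\xi_k'),\ |k|\le N:&&\zeta_k=\zeta_k'+Sk-\nu,\qquad\xi_k'=1-\xi_k;\\
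&(x_0,s_0):&&s_0=x_0+\gamma Y.
\end{aligned}$$

Here

$$X=\frac A{\sqrt m}\sum_{i=1}^m(1-x_i),\qquad Z=\sum_{|k|\le N}\left(\xi_k-\tfrac12\right),\qquad\nu=X-Z,\qquad Y=Z-\frac\nu S.$$

For any direction satisfying the homogeneous equations,

$$\Delta x^T\Delta s=\sum_{i=1}^m(\Delta x_i)^2+\Delta Z(\Delta Z-\Delta X)+(\Delta x_0)^2+\gamma\Delta x_0\Delta Y.$$

Since $|\Delta Y|\le2|\Delta Z|+|\Delta X|$, the last two terms sum to at least $-\frac12(\Delta Z)^2-\frac18(\Delta X)^2$. Moreover,

$$\Delta Z(\Delta Z-\Delta X)\ge\tfrac12(\Delta Z)^2-\tfrac12(\Delta X)^2,\qquad(\Delta X)^2\le A^2\sum_{i=1}^m(\Delta x_i)^2.$$

Thus $\Delta x^T\Delta s\ge(1-K)\sum_{i=1}^m(\Delta x_i)^2$. The products in the first group are nonnegative, so (1.1) holds.

At the starting point, the variables of the first and third groups equal 1. Let $\xi_k\in(0,1)$ solve $1/\xi_k-1/(1-\xi_k)=Sk$, and put $\zeta_k=1/\xi_k$ and $\zeta_k'=1/\xi_k'$. Then $\xi_{-k}=1-\xi_k$, so $X=Z=\nu=Y=0$. This point is feasible and all its products equal 1.

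We study the iterates with constant step size $\alpha$, and check at the end that the algorithm generates them. The first two groups evolve independently of the third, and hence of $\gamma$.

**Step 2: The first two groups.** We show by induction that, as long as $\nu\le SN/2$, their variables remain positive, their products lie within $\sqrt\rho$ of 1, and

$$0<\alpha\Delta\nu=\Theta(\rho),\qquad Y=O(1),\qquad\alpha\Delta Y=O(\rho),\tag{A.1}$$

$$|\alpha\Delta Y|=\Theta(\rho)\quad\text{whenever}\quad\operatorname{dist}(\nu,S\mathbf Z)\ge S/4.\tag{A.2}$$

Assume positivity and the bound on the products at the current iterate, and assume (A.1) at all earlier ones. Then $\nu\ge0$, and the right-hand sides $\mu F(w_i)$ in both groups equal $-2\chi+o(1)$. Thus $\Delta x_i=-\chi+o(1)$ for $1\le i\le m$, and $\alpha\Delta X=\rho+o(\rho)$.

Let $P_k=\xi_k\zeta_k$, $P_k'=\xi_k'\zeta_k'$, $r_k=Sk-\nu$ and $b_k=\min\{\xi_k,\xi_k'\}$. Feasibility gives

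$$\frac{P_k}{\xi_k}-\frac{P_k'}{1-\xi_k}=r_k.$$

It follows that $b_k=\Theta(1/(1+|r_k|))$, and that

$$\xi_k=\frac{P_k}{r_k}+O(r_k^{-2})\quad(r_k\ge1),\qquad\xi_k=1+\frac{P_k'}{r_k}+O(r_k^{-2})\quad(r_k\le-1).$$

The number of negative $r_k$ is $N+\nu/S+O(1)$. Since $0\le\nu\le SN/2$, the sums of $1/|r_k|$ over $r_k\ge1$ and over $r_k\le-1$ both equal $S^{-1}\log N+O(1)$. These logarithms cancel, so

$$Y=O(1+\sqrt\rho\log N)=O(1).$$

Eliminating $\Delta\zeta_k$ and $\Delta\zeta_k'$ from (3.1) gives

$$\Delta\xi_k=H_k\Delta\nu+O(b_k),\qquad H_k:=\left(\frac{P_k}{\xi_k^2}+\frac{P_k'}{(\xi_k')^2}\right)^{-1}=\Theta(b_k^2).\tag{A.3}$$

Let $H=\sum_kH_k$. With absolute constants, $H=O(1)$, and $H=O(S^{-2})$ when $\operatorname{dist}(\nu,S\mathbf Z)\ge S/4$. Fix $S$ so large that $H\le1/(2S)$ in the latter case.

Summing (A.3) gives $\Delta Z=H\Delta\nu+O(\log N)$. Since $\alpha\log N=o(\rho)$, we obtain

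$$\alpha\Delta\nu=\frac{\rho+o(\rho)}{1+H},\qquad\alpha\Delta Y=\left(H-\frac1S\right)\alpha\Delta\nu+o(\rho).$$

This proves (A.1) and (A.2).

By (A.3) and (3.1), the relative changes of $\xi_k,\xi_k',\zeta_k,\zeta_k'$ in one step are $O(\rho b_k+\alpha)$. These variables therefore stay positive, and their products change by $O(\alpha+\rho^2b_k^2)$. The variables and products of the first group change by $O(\alpha)$.

As $\nu$ advances by $\Theta(\rho)$ in each step, there are $O(T/\rho^2)$ steps in all, and for each $k$ the sum of $b_k^2$ over these steps is $O(1/\rho)$. Since $p\ge1$, we have $\alpha\le\rho^4$. Each product thus changes in total by $O(T\rho^2+\rho)$, which is less than $\sqrt\rho$ for small $\alpha$. This completes the induction.

Number the iterates from 0, and let $L$ be the last index with $\nu\le SN/2-S/4$. Then

$$c_4T\le(L+1)\rho^2\le C_4T\tag{A.4}$$

for positive constants $c_4,C_4$. Call a step *good* if $\operatorname{dist}(\nu,S\mathbf Z)\ge S/4$ at its start. Read backwards from step $L$, the steps form alternating runs of good and other steps. The first run is good because $N$ is even, and every complete run has length $\Theta(1/\rho)$. Hence there is $c_5>0$ such that, for every $l\le L$, at least a fraction $c_5$ of the steps $l,\dots,L$ are good.

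**Step 3: The last pair.** Let $f=\mu F(w_0)$. Solving (3.1) for this pair gives

$$\Delta x_0=\frac{f-\gamma x_0\Delta Y}{x_0+s_0},\qquad\Delta s_0=\frac{f+\gamma s_0\Delta Y}{x_0+s_0},$$

and therefore

$$\Delta x_0\Delta s_0=\frac{f^2+\gamma^2fY\Delta Y-\gamma^2\mu w_0(\Delta Y)^2}{\gamma^2Y^2+4\mu w_0}.$$

Let $g_l$ be the value of $w_0-a^2$ at iterate $l$. Suppose that $g_l\ge g_*$ and $w_0\le\bar w+1$. Then $x_0,s_0=\Theta(1)$ and $\alpha f=O(\alpha g_*^{-p})=O(g_*)$. So $x_0$ and $s_0$ stay positive, and (3.2) gives

$$g_{l+1}-g_l=O(g_*)-\Theta\big(\gamma^2(\alpha\Delta Y)^2\big).$$

By (A.1) and (A.2), there are positive constants $C_1,C_2,c_6$ such that

$$-C_1g_*-C_2\gamma^2\rho^2\le g_{l+1}-g_l\le C_1g_*\qquad\text{in every step},\tag{A.5}$$

$$g_{l+1}-g_l\le C_1g_*-c_6\gamma^2\rho^2\qquad\text{in good steps}.\tag{A.6}$$

Now choose $T$, then $\gamma_0$, then $D$, so that

$$c_4c_5c_6T>8\bar w,\qquad C_2C_4T\gamma_0^2\le\frac{\bar w-1}2,$$

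$$\frac{C_1C_4T}{D^2}\le\min\left\{1,\frac{\bar w-1}2\right\},\qquad c_5c_6\gamma_0^2D^2\ge2C_1+2.$$

Recall that $g_*=\rho^2/D^2$. By (A.4) and (A.5), the bound $w_0\le\bar w+1$ persists as long as $g_l\ge g_*$. For $\gamma=\gamma_0$ the same estimates give $w_0\ge1$ at all iterates up to $L$.

If $g_0,\dots,g_L\ge g_*$, summing (A.5) and (A.6) gives, for every $l\le L$,

$$g_{L+1}\le g_l-\tfrac12(L+1-l)\,c_5c_6\gamma^2\rho^2\le g_l-g_*.\tag{A.7}$$

**Step 4: The choice of $\gamma$.** Let $E$ be the set of $\gamma\in[\gamma_0,\frac12]$ for which $g_0,\dots,g_L>g_*$. This set is relatively open and contains $\gamma_0$.

If $\frac12\in E$, take $\gamma=\frac12$. Then (A.7) with $l=0$, together with (A.4) and the choice of $T$, gives $g_{L+1}<0$.

Otherwise, take the least $\gamma$ outside $E$. The iterates depend continuously on $\gamma$ while the numbers $g_l$ are at least $g_*$. Hence $\min_{l\le L}g_l=g_*$ for this $\gamma$. Applying (A.7) at a minimizing index gives $g_{L+1}\le0$.

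In both cases $g_0,\dots,g_L\ge g_*$, and iterate $L+1$ has $v_0\le a$.

It remains to check that the algorithm generates these iterates. At iterates $0,\dots,L$, the first group alone gives

$$\Psi(v)\ge(1-o(1))\,n\,\psi(\sqrt{\bar w})>\eta n,$$

so the inner loop continues. Only $w_0$ can lie below $y$. Since $K\le n^{1/(2p)}$, we have

$$\Gamma=O(g_*^{-p})=O\left((C')^{-\frac p{p+1}}(Kn)^{\frac p{2p+1}}\right)=O\left((C')^{-\frac p{p+1}}\sqrt n\right).$$

For large $C'$ this gives $\Gamma\le\sqrt n$, so the rule takes the step size $\alpha$ at each of these iterates. The algorithm therefore breaks down at iterate $L+1$. □
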